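# Concentration Phenomenon for Markov Chains: A Sharp Operator Theoretic Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which Markov chains satisfy a Gaussian deviation inequality for all sub-Gaussian observables, and we identify the best constant up to a universal factor. For any Markov operator $P$ with an invariant probability measure, this constant is comparable to the least $m$ for which $\frac1m(P^m+\dots+P^{2m-1})$ is a contraction from $L^2$ to $L^4$. It is finite exactly when $P$ is ergodic and some power of $P$ is hyperbounded. In that case every observable obeys the Chernoff bound for $N/(8m)$ independent samples. Reversibility, aperiodicity and smallness of the hyperbounded norm are not needed. Naeem and Pajic required $\|P\|_{2\to q}<e^{\frac12(\frac12-\frac1q)}$, and their bound gives no information on small deviations unless this norm equals one. We remove both restrictions, obtain the optimal order of dependence on the norm, and confirm their conjecture on aperiodicity.

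## 1. Introduction

**Motivation.** The long-run reward of a controlled system is usually estimated by averaging along one trajectory. Rewards such as $|x|$ and $|x|^2$ are unbounded, so the error depends on how long the system stays in rare states, as well as on how quickly correlations decay. A spectral gap controls only the second effect. We look for one quantity, defined from the transition operator, that accounts for both.

**Related Literature and Outline of Paper.** Our starting point is Naeem and Pajic (2022). Suppose that the invariant measure $\mu$ satisfies a transport-entropy inequality with constant $C$ and that $r$ is Lipschitz. Put $\sigma^2=C\|r\|_{\rm Lip}^2$, $M=\|P\|_{2\to q}$ and $\theta=\frac12-\frac1q$. Their main theorem assumes $M<e^{\theta/2}$, and its proof gives

$$
\mathbb P_\beta\Big(\frac1N\sum_{i<N}r(x_i)-\mu(r)\ge\epsilon\Big)\le\Big\|\frac{d\beta}{d\mu}\Big\|_2\exp\Big(-N\Big[\frac{\theta\epsilon^2}{2\sigma^2}-\ln M\Big]\Big).\tag{1}
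$$

The right side decays only when $\epsilon^2>2\sigma^2\ln M/\theta$. Arbitrary accuracy is therefore reached only in the hypercontractive case $M=1$. The mechanism in that case goes back to Guerra, Rosen and Simon (1975) and to hypermixing (Chiyonobu and Kusuoka, 1988).

For bounded observables, spectral gaps give Hoeffding and Bernstein inequalities (Paulin, 2015; Fan, Jiang and Sun, 2021). Chatterjee (2023) showed that a singular value gap governs the mean square error of averages without reversibility; see also Xu (2026). Huang and Li (2024) derived exponential bounds from this gap, and Zhu (2026) obtained the classical Bernstein form. Zhu also treats unbounded observables in continuous time under stronger resolvent estimates. The gap alone cannot control all sub-Gaussian observables, as (12) below shows.

Necessary and sufficient conditions are known under reversibility. Wang and Wu (2020) characterize concentration by transport-information inequalities. For reversible processes in continuous time, the analogue of (3) below is a dual form of the log-Sobolev inequality, and hence of hypercontractivity (Gross, 1975; Deuschel and Stroock, 1989). The link between hypercontractivity and escape from small sets, which guides our converse, appears in Barak et al. (2012) and Hermon and Peres (2018). Salez (2026) derives entropy contraction from hypercontractivity in discrete time. We know of no earlier two-sided estimate of the sub-Gaussian concentration constant that holds for all chains.

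Section 2 contains the spectral estimates. Section 3 proves the concentration bounds and applies them to nonlinear systems with Gaussian noise. Section 4 proves the converse and the optimality statements. Section 5 lists open questions, and the Appendix collects the standard results we use.

**Further implications: steady state covariances.** Our bounds apply to any observable with an exponential moment. An argument for independent samples that uses only Chernoff bounds and union bounds therefore transfers to the chain, with a reduced sample size. Remark 11 does this for sample covariance matrices, an application that Naeem and Pajic left for future work.

**Notations.** Throughout, $P$ is a Markov kernel on a measurable space, $\mu$ is an invariant probability measure, and $(x_i)_{i\ge0}$ is the chain. Its law when $x_0\sim\beta$ is $\mathbb P_\beta$. Norms are taken in $L^p(\mu)$. We write $Uu=\mu(u)$, and $L^2_0$ for the mean-zero subspace of $L^2$, which we assume is nontrivial. For $q\in(2,\infty)$ we always put $\theta=\frac12-\frac1q$. Let

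$$
S_Nr=\sum_{i=0}^{N-1}r(x_i),\qquad A_m=\frac1m\sum_{k=m}^{2m-1}P^k,\qquad \Lambda_r^*(t)=\sup_{s\ge0}\big\{st-\ln\mu(e^{sr})\big\}.
$$

An integrable $r$ is *$\sigma^2$-sub-Gaussian* if $\mu(e^{s(r-\mu(r))})\le e^{s^2\sigma^2/2}$ for all real $s$.

### 1.1 Problem Statement

We ask for which chains, and with which constant $K$,

$$
\mathbb P_\mu\Big(\Big|\frac{S_Nr}N-\mu(r)\Big|\ge\epsilon\Big)\le2\exp\Big(-\frac{N\epsilon^2}{2K\sigma^2}\Big)\tag{2}
$$

holds for all $N\ge1$, all $\epsilon,\sigma>0$ and all $\sigma^2$-sub-Gaussian $r$. A stronger requirement is

$$
\mathbb E_\mu e^{S_Nr}\le\mu(e^{\kappa r})^{N/\kappa}\quad\text{for all }N\ge1\text{ and all measurable }r.\tag{3}
$$

It says that, for exponential moments, $N$ steps of the chain are worth $N/\kappa$ independent samples. It suffices to check (3) for bounded $r$: truncate, then use Fatou's lemma on the left and dominated convergence on the right.

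**Definition 1.** Let $K(P)$ and $\kappa(P)$ be the least constants in $[1,\infty)$ for which (2) and (3), respectively, hold. Let

$$
\tau(P)=\min\{m\ge1:\|A_m\|_{2\to4}\le1\}.
$$

Each quantity is $+\infty$ if no admissible value exists.

### 1.2 Contribution and Main Results

The main result, Theorem 14, states that every chain satisfies

$$
K(P)\le\kappa(P)\le8\,\tau(P)\le2^{17}K(P),
$$

and that these quantities are finite if and only if $P$ is ergodic and has a hyperbounded power.

Theorem 9 gives explicit estimates in terms of $M=\|P\|_{2\to q}$ and the singular value gap $\gamma$:

$$
\kappa(P)\le\frac{3}{\theta\ln2-\ln M}\quad\text{if }M<2^\theta,
\qquad
\kappa(P)\le\frac4\theta+\frac1\gamma\Big(34+\frac{11\ln M}\theta\Big)\quad\text{if }M<\infty .
$$

The first is optimal up to an absolute factor. So is the second when $M\ge2^\theta$, and in that range no bound in terms of $M$ and $q$ alone exists (Proposition 17). Under the hypotheses of Naeem and Pajic, the bracket in (1) can be replaced by $\theta\epsilon^2/(32\sigma^2)$, which is positive for every $\epsilon>0$ (Corollary 10).

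## 2. Spectral Gaps, Aperiodicity and Hypercontractivity

**Definition 2.** The operator $P$ is *ergodic* if every $u\in L^2$ with $Pu=u$ is constant. It is *aperiodic* if it has no eigenvalue of modulus one other than $1$. It is *hyperbounded* if $\|P\|_{2\to q}<\infty$ for some $q>2$. Its *singular value gap* is

$$
\gamma=\inf\{\|(I-P)u\|_2:\ u\in L^2_0,\ \|u\|_2=1\}.
$$

We first show that a small hyperbounded norm forces an explicit spectral gap. The proof splits a function at its median, as in the proof of Cheeger's inequality.

**Theorem 3.** *If $M=\|P\|_{2\to q}<2^\theta$, then $\|Pu\|_2\le2^{-\theta}M\|u\|_2$ for all $u\in L^2_0$. In particular, $P$ is ergodic and aperiodic.*

*Proof.* Put $\rho=2^{-\theta}M<1$ and let $c$ be a median of $Pu$. Each of the functions $(Pu-c)_\pm$ is supported on a set of measure at most $\frac12$, and $(Pu-c)_\pm\le P[(u-c)_\pm]$. Hölder's inequality gives

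$$
\|(Pu-c)_\pm\|_2\le2^{-\theta}\|(Pu-c)_\pm\|_q\le\rho\,\|(u-c)_\pm\|_2 .
$$

Square the two inequalities and add them. Since $u$ and $Pu$ have mean zero,

$$
\|Pu\|_2^2+c^2\le\rho^2(\|u\|_2^2+c^2).
$$

The claim follows because $\rho<1$. ∎

**Remark 4.** Since $e^{1/2}<2$, Theorem 3 confirms the conjecture of Naeem and Pajic that their norm condition yields aperiodicity and a spectral gap for $q\in(2,3)$. The threshold was known for $q=3,4$ (Cohen and Lin, 2022; see also Wang, 2004, for $q=4$). It cannot be raised, because the deterministic flip on two points has $M=2^\theta$.

**Corollary 5.** *Suppose $\Delta:=\theta\ln2-\ln\|P\|_{2\to q}>0$, and define $p$ by $\frac12-\frac1p=\frac\Delta3$. Then $\|P\|_{2\to p}\le1$.*

*Proof.* Let $\eta=\Delta/3$ and $M=\|P\|_{2\to q}$. Since $M\ge1$, we have $\eta<\min(\theta,\frac18)$. For $u\in L^2_0$, Hölder's inequality and Theorem 3 give

$$
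\|Pu\|_p\le\|Pu\|_2^{1-\eta/\theta}\|Pu\|_q^{\eta/\theta}\le M2^{\eta-\theta}\|u\|_2=e^{-(3-\ln2)\eta}\|u\|_2 .
$$

Moreover,

$$
\tfrac12\ln(p-1)=\operatorname{artanh}(2\eta)\le\frac{2\eta}{1-4\eta^2}\le\frac{32}{15}\eta<(3-\ln2)\eta .
$$

Thus $\|Pu\|_p\le(p-1)^{-1/2}\|u\|_2$, and Lemma 18 in the Appendix applies. ∎

Above the threshold the chain may be periodic, so we use averages of powers.

**Lemma 6.** *If $P$ is ergodic and some power $P^\ell$ is hyperbounded, then $\gamma>0$. Moreover, $C_n=\frac1n\sum_{k=0}^{n-1}P^k$ satisfies $\|C_nu\|_2\le\frac2{n\gamma}\|u\|_2$ for $u\in L^2_0$.*

*Proof.* By Glück's theorem (F1), $I-P^\ell$ is Fredholm. Its range is contained in that of $I-P$, so the latter has finite codimension and is closed. By ergodicity, $I-P$ is a bijection from $L^2_0$ onto this range. The bounded inverse theorem gives $\gamma>0$. Finally,

$$
\gamma\|C_nu\|_2\le\|(I-P)C_nu\|_2=\tfrac1n\|u-P^nu\|_2\le\tfrac2n\|u\|_2 .\qquad∎
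$$

## 3. Hyperboundedness and Ergodicity Imply Concentration

**The Feynman–Kac operator.** Exponential moments can be written as $\mathbb E_\mu e^{S_Nr}=\langle1,(e^rP)^N1\rangle$. The estimate (1) comes from bounding $\|e^rP\|_{2\to2}$. This norm can miss all cancellation: for a deterministic rotation of a finite cycle, it equals $\max e^r$.

**Averages of powers.** We use instead a convex combination $R$ of powers of $P$. Up to martingale terms and a few boundary terms, the sum $S_Nf$ is bounded by a sum of the same kind for a new observable. If $R$ is hypercontractive, the new sum carries a coefficient smaller than one, and the estimate can be iterated. The martingales are those of Donsker and Varadhan (1975).

**Theorem 7.** *Let $1\le a\le b$ be integers and let $\lambda_a,\dots,\lambda_b\ge0$ sum to one. Put $R=\sum_k\lambda_kP^k$ and $\bar k=\sum_kk\lambda_k$. If $\|R\|_{p\to q}\le1$ for some $1\le p<q<\infty$, then*

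$$
\kappa(P)\le c:=\frac{p\bar k+b-a}{1-p/q}.
$$

*In particular, $\kappa(P)\le8\tau(P)-4$.*

*Proof.* For a bounded random variable $Z$ and $s>0$, write $Z\preceq s$ if $\mathbb E_\mu e^{Z/s}\le1$. Write $Z\preceq0$ if $Z\le0$. The relation is preserved when $Z$ is decreased and, by Jensen's inequality, when $s$ is increased. By convexity of the exponential, for finitely many $t_j\ge0$,

$$
Z_j\preceq s_j\ \text{ for all }j\quad\Longrightarrow\quad\sum_jt_jZ_j\preceq\sum_jt_js_j.\tag{4}
$$

Let $\mathcal G$ be the set of bounded measurable $f$ with $\mu(e^f)\le1$. For $f\in\mathcal G$ we have $f(x_i)\preceq1$, and hence $S_Nf\preceq N$.

Fix $N_0$. Call $s>0$ *admissible* if $S_Nf\preceq s$ for all $f\in\mathcal G$ and all $N\le N_0$. Thus $N_0$ is admissible. We claim that if $s$ is admissible, then so is

$$
s'=(b-a)+p\bar k+\frac pq\,s.
$$

Let $f\in\mathcal G$ and $N\le N_0$. If $N\le b-a$, then $S_Nf\preceq N\le s'$. Otherwise put $n=N-(b-a)\ge1$ and collect terms to write

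$$
\sum_{i=0}^{n-1}\sum_{k=a}^b\lambda_kf(x_{i+k})=\sum_{j=a}^{a+N-1}\omega_jf(x_j).
$$

Here $0\le\omega_j\le1$ and $\sum_j(1-\omega_j)=N-n=b-a$.

Set $w=e^{f/p}$ and $g=q\ln Rw$. The function $g$ is bounded and $\mu(e^g)=\|Rw\|_q^q\le\|w\|_p^q\le1$, so $g\in\mathcal G$. For $a\le k\le b$ define

$$
W_k=\sum_{i=0}^{n-1}\ln\frac{w(x_{i+k})}{P^kw(x_i)} .
$$

Split this sum according to the residue of $i$ modulo $k$. The exponential of each of the $k$ parts has expectation one, by successive conditioning starting from its last factor. Hence $W_k\preceq k$ by (4).

Concavity of the logarithm gives $\sum_k\lambda_k\ln P^kw\le\ln Rw=g/q$. Since $f=p\ln w$, we obtain

$$
\sum_{j=a}^{a+N-1}f(x_j)\le\sum_{j=a}^{a+N-1}(1-\omega_j)f(x_j)+p\sum_{k=a}^b\lambda_kW_k+\frac pq\,S_ng .
$$

By (4) and the admissibility of $s$, the right side is $\preceq s'$. By stationarity, the left side has the law of $S_Nf$. This proves the claim.

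The iterates of $s\mapsto s'$ converge to $c$, so $c$ is admissible by bounded convergence. Since $N_0$ was arbitrary, $S_Nf\preceq c$ for all $N$ and all $f\in\mathcal G$. For bounded $r$, the choice $f=cr-\ln\mu(e^{cr})$ gives (3) with $\kappa=c$.

For $R=A_m$ we have $\bar k=(3m-1)/2$ and $b-a=m-1$. With $p=2$ and $q=4$, this gives $c=8m-4$. ∎

**Corollary 8.** *Suppose $\kappa=\kappa(P)<\infty$. For every measurable $r$, every $N\ge1$ and every $t\in\mathbb R$,*

$$
\mathbb P_\mu(S_Nr\ge Nt)\le e^{-N\Lambda_r^*(t)/\kappa}.
$$

*If $\beta\ll\mu$, then*

$$
\mathbb P_\beta(S_Nr\ge Nt)\le\Big\|\frac{d\beta}{d\mu}\Big\|_2e^{-N\Lambda_r^*(t)/(2\kappa)}.
$$

*In particular, $K(P)\le\kappa(P)$.*

*Proof.* Apply (3) to $sr/\kappa$, use Markov's inequality and optimize over $s\ge0$. The second bound follows from the first by Cauchy–Schwarz. If $r$ is $\sigma^2$-sub-Gaussian, then $\Lambda_r^*(\mu(r)+\epsilon)\ge\epsilon^2/(2\sigma^2)$. The same holds for $-r$, which gives (2). ∎

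**Theorem 9.**

*(i) If $M=\|P\|_{2\to q}<2^\theta$, then $\kappa(P)\le3/(\theta\ln2-\ln M)$.*

*(ii) If $P$ is ergodic and $M=\|P^\ell\|_{2\to q}<\infty$ for some $\ell\ge1$, then $\gamma>0$ and*

$$
\kappa(P)\le\frac{4\ell}\theta+\frac1\gamma\Big(34+\frac{11\ln M}{\theta}\Big).\tag{5}
$$

*Proof.* Part (i) follows from Corollary 5 and Theorem 7 with $R=P$.

For (ii), Lemma 6 gives $\gamma>0$. Put $Q=P^\ell$. For $s\ge2$, Jensen's inequality gives $|Qu|^{s/2}\le Q(|u|^{s/2})$, and therefore $\|Q\|_{s\to sq/2}\le M^{2/s}$. Apply this successively with $s=s_i:=2(1-2\theta)^{-i}$, noting that $2/q=1-2\theta$. For $h=\lceil1/(2\theta)\rceil$ we have $h\le1/\theta$ and $s_h\ge2e>4$. Thus

$$
\|Q^h\|_{2\to4}\le M^{\sum_{i\ge0}(1-2\theta)^i}=M^{1/(2\theta)}.
$$

Choose

$$
n=\Big\lceil\frac{2e}\gamma\Big\rceil,\qquad j=\Big\lceil\frac{\ln M}{2\theta}+\frac{\ln3}2\Big\rceil,\qquad R=Q^hC_n^{\,j}.
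$$

For $u\in L^2_0$, Lemma 6 gives

$$
\|Ru\|_4\le M^{1/(2\theta)}e^{-j}\|u\|_2\le3^{-1/2}\|u\|_2 .
$$

By Lemma 18, $\|R\|_{2\to4}\le1$. The operator $R$ has the form required in Theorem 7, with $a=\ell h$, $b-a=j(n-1)$ and $\bar k=\ell h+j(n-1)/2$. Hence

$$
\kappa(P)\le4\ell h+4j(n-1)\le\frac{4\ell}\theta+\frac{8e}\gamma\Big(\frac{\ln M}{2\theta}+1.55\Big),
$$

which implies (5). ∎

We now return to the setting of (1). The transport-entropy inequality $\mathcal T_1(C)$ is recalled in (F2).

**Corollary 10.** *Let $\mu$ satisfy $\mathcal T_1(C)$, let $r$ be Lipschitz with $\sigma^2=C\|r\|_{\rm Lip}^2>0$, and let $\beta\ll\mu$. If $P$ is ergodic and has a hyperbounded power, then for all $N\ge1$ and $\epsilon>0$,*

$$
\mathbb P_\beta\Big(\frac{S_Nr}N-\mu(r)\ge\epsilon\Big)\le\Big\|\frac{d\beta}{d\mu}\Big\|_2\exp\Big(-\frac{N\epsilon^2}{B\sigma^2}\Big),\tag{6}
$$

*where $B$ is four times the right side of (5).*

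*If $M=\|P\|_{2\to q}<2^\theta$, then (6) holds with $B=6/(\theta\ln2-\ln M)$. In particular, it holds with $B=32/\theta$ when $M<e^{\theta/2}$.*

*Proof.* By (F2), $r$ is $\sigma^2$-sub-Gaussian. The first assertion follows from Corollary 8 and Theorem 9(ii).

For the second, assume $\mu(r)=0$ and put $\eta=(\theta\ln2-\ln M)/3$. Corollary 5 lets us use the hypercontractive argument of Naeem and Pajic. By Hölder's inequality,

$$
\|e^{sr}P\|_{2\to2}\le\|e^{sr}\|_{1/\eta}\le e^{s^2\sigma^2/(2\eta)}.
$$

Therefore

$$
\mathbb E_\beta e^{sS_Nr}=\Big\langle\frac{d\beta}{d\mu},(e^{sr}P)^N1\Big\rangle\le\Big\|\frac{d\beta}{d\mu}\Big\|_2e^{Ns^2\sigma^2/(2\eta)}.
$$

Markov's inequality with $s=\eta\epsilon/\sigma^2$ gives $B=2/\eta$. The last assertion follows from $\ln2-\frac12>\frac3{16}$. ∎

**Remark 11.** Let $\mu$ be a centered measure on $\mathbb R^n$ with covariance $\Sigma$, and let $\langle v,\cdot\rangle$ be $\sigma^2$-sub-Gaussian for each unit vector $v$. For $r=\pm\langle v,\cdot\rangle^2$, the standard sub-exponential estimate is

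$$
\Lambda_r^*(\mu(r)+\epsilon)\ge c_0\min(\epsilon^2/\sigma^4,\epsilon/\sigma^2),
$$

with $c_0>0$ absolute. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $\frac14$-net of the sphere, and such a net can be chosen with at most $9^n$ points (Vershynin, 2018, Sections 2.7 and 4.4). If $\kappa=\kappa(P)<\infty$, Corollary 8 and a union bound give, with $\mathbb P_\mu$-probability at least $1-2e^{-t}$,

$$
\Big\|\frac1N\sum_{i<N}x_ix_i^T-\Sigma\Big\|\le c_1\sigma^2\Big(\sqrt{\frac{\kappa(n+t)}N}+\frac{\kappa(n+t)}N\Big),
$$

where $c_1$ is absolute.

Naeem and Pajic asked for verifiable hyperboundedness conditions beyond linear Gaussian systems. Since a hyperbounded power now suffices, a simple stability condition is enough.

**Example 12.** Consider the system on $\mathbb R^n$

$$
x_{k+1}=F(x_k)+\xi_k,\qquad|F(x)|\le\alpha|x|+b,\qquad0\le\alpha<1,
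$$

where $F$ is Borel and the $\xi_k$ are iid $\mathcal N(0,\Gamma)$ with $\Gamma$ positive definite. No continuity of $F$ is assumed, so switching policies are allowed. We show that $\kappa(P)<\infty$.

Put $V_s(x)=e^{s|x|^2}$ and fix $\lambda\in(\alpha^2,1)$. For some constant $c_2$,

$$
|F(x)+\xi|^2\le\lambda|x|^2+c_2(1+|\xi|^2).
$$

Hence there are $s_0,c_3>0$ such that

$$
PV_s\le c_3V_{\lambda s}\qquad(0<s\le s_0).\tag{7}
$$

The transition density is positive and bounded sets are small sets. Also (7) implies $PV_{s_0}\le\frac12V_{s_0}+\text{const}$. By Harris' theorem (Meyn and Tweedie, 2009, Chapters 14–15), there is a unique, hence ergodic, invariant probability $\mu$, and $\mu(V_{s_0})<\infty$.

Let $\phi$ be the noise density and put $z=\mu(F)$. By Jensen's inequality, the density of $\mu$ satisfies

$$
\int\phi(y-F(x))\,\mu(dx)\ge\exp\int\ln\phi(y-F(x))\,\mu(dx)=c_4\,\phi(y-z)
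$$

for a constant $c_4>0$. Hölder's inequality with respect to $\phi(y-z)\,dy$ then gives

$$
|Pu(x)|\le c_4^{-1/p}\|u\|_p\exp\Big(\frac{|\Gamma^{-1/2}(F(x)-z)|^2}{2(p-1)}\Big).
$$

Fix $p>2$ so large that the exponential is at most a constant multiple of $V_{s_0}(x)$. By (7), $|P^{k+1}u|$ is at most a constant multiple of $\|u\|_pV_{\lambda^ks_0}$. Thus $P^{k+1}:L^p\to L^{2p}$ is bounded once $2p\lambda^k\le1$. Riesz–Thorin interpolation with $\|P^{k+1}\|_{1\to1}=1$ gives $\|P^{k+1}\|_{2\to q}<\infty$ for some $q>2$, and Theorem 9(ii) applies.

## 4. Concentration Implies Hyperboundedness

**Occupation of small sets.** Suppose a rare large value of an observable can be predicted $m$ steps ahead. The states from which it can be predicted form a small set, and the chain must spend much of the intervening time there. Inequality (2) makes such a long stay very unlikely. The next proof turns this observation into a norm bound.

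**Theorem 13.** *Every chain satisfies $\tau(P)\le2^{14}K(P)$.*

*Proof.* Assume $K=K(P)<\infty$. Put $m=\lfloor2^{14}K\rfloor$ and $L=m/K\ge2^{14}-1$. We use (2) only for $N=m$ and for indicator functions.

By (F3), every measurable set $D$ satisfies

$$
\mathbb P_\mu\big(|S_m1_D/m-\mu(D)|\ge t\big)\le2e^{-2Lt^2}\qquad(t>0).\tag{8}
$$

If $\mu(D)\le\frac14$, the second part of (F3), with $\epsilon=\frac14$ in (2), gives

$$
\mathbb P_\mu\big(S_m1_D\ge m/2\big)\le2\mu(D)^{L/16}\le2\mu(D)^{20}.\tag{9}
$$

*Step 1: bounded functions.* By (8),

$$
\mathbb E_\mu|S_m1_D/m-\mu(D)|^4\le\int_0^\infty8t^3e^{-2Lt^2}dt=L^{-2}.
$$

The variable $A_m1_D(x_0)$ is the conditional expectation of $\frac1m\sum_{k=m}^{2m-1}1_D(x_k)$ given $x_0$. Stationarity and Jensen's inequality therefore give $\|A_m1_D-\mu(D)\|_4\le L^{-1/2}$.

If $|v|\le16$, then $v=-16+\int_{-16}^{16}1_{\{v>t\}}dt$. By Minkowski's inequality,

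$$
\|A_mv-\mu(v)\|_4\le32L^{-1/2}<0.251.\tag{10}
$$

*Step 2: functions of small mean.* Let $h\ge0$ satisfy $\|h\|_2\le1$ and $\mu(h)\le\frac1{64}$. We claim that

$$
\|A_mh\|_4\le\tfrac{17}{64}.\tag{11}
$$

Fix $t\ge\frac14$ and define

$$
g=\frac1m\sum_{k=1}^{2m-1}P^kh,\qquad D=\{g>t/2\},\qquad Z=\frac1m\sum_{k=m}^{2m-1}h(x_k),\qquad O=\frac{S_m1_D}m .
$$

Since $\mu(g)\le\frac1{32}$, Markov's inequality gives $\mu(D)\le\frac1{16t}\le\frac14$. For $0\le i<m$, the Markov property gives

$$
\mathbb E_\mu[Z\mid x_0,\dots,x_i]=\frac1m\sum_{k=m-i}^{2m-1-i}P^kh(x_i)\le g(x_i).
$$

Hence $\mathbb E_\mu[Z1_{D^c}(x_i)\mid x_0]\le t/2$. Averaging over $i$ yields

$$
\mathbb E_\mu[Z(1-O)\mid x_0]\le t/2 .
$$

Since $1\le2(1-O)+1_{\{O\ge1/2\}}$, it follows that

$$
A_mh(x_0)=\mathbb E_\mu[Z\mid x_0]\le t+\mathbb E_\mu\big[Z1_{\{O\ge1/2\}}\mid x_0\big].
$$

Now $\mathbb E_\mu Z^2\le1$. By Cauchy–Schwarz and (9),

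$$
\mu\big((A_mh-t)_+\big)\le\mathbb P_\mu(O\ge\tfrac12)^{1/2}\le\sqrt2\,(16t)^{-10}.
$$

This holds for every $t\ge\frac14$. The identity $(y-\frac14)_+^4=12\int_{1/4}^\infty(t-\frac14)^2(y-t)_+\,dt$ then gives

$$
\mu\big((A_mh-\tfrac14)_+^4\big)\le12\sqrt2\cdot2^{-40}\int_{1/4}^\infty t^{-8}dt=\frac{12\sqrt2}7\,2^{-26}<2^{-24}.
$$

Thus $\|A_mh\|_4\le\frac14+\frac1{64}$, which is (11).

*Step 3: truncation.* Let $u\in L^2_0$ with $\|u\|_2=1$. Put $v=\max(-16,\min(u,16))$ and $h=|u-v|=(|u|-16)_+$. Then $h\le|u|$ and $h\le u^2/64$, so Step 2 applies to $h$. Also $|\mu(v)|\le\mu(h)\le\frac1{64}$. By (10) and (11),

$$
\|A_mu\|_4\le\|A_mv-\mu(v)\|_4+|\mu(v)|+\|A_mh\|_4<0.251+\tfrac{18}{64}<\tfrac1{\sqrt3}.
$$

Lemma 18 gives $\|A_m\|_{2\to4}\le1$. ∎

**Theorem 14 (Main theorem).** *For every Markov kernel $P$ with invariant probability measure $\mu$,*

$$
K(P)\le\kappa(P)\le8\,\tau(P)\le2^{17}K(P).
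$$

*These quantities are finite if and only if $P$ is ergodic and some power of $P$ is hyperbounded.*

*Proof.* The three inequalities are Corollary 8, Theorem 7 and Theorem 13. If $P$ is ergodic with a hyperbounded power, then $\kappa(P)<\infty$ by Theorem 9(ii), so all three quantities are finite.

Conversely, let $m=\tau(P)<\infty$. Positivity gives $|P^mu|\le mA_m|u|$, so $\|P^m\|_{2\to4}\le m$. Theorem 3, applied to $A_m$, shows that $A_m$ is ergodic. Every function fixed by $P$ is fixed by $A_m$, so $P$ is ergodic. ∎

**Remark 15.** The converse concerns all sub-Gaussian observables at once, or just all indicators. An indicator $1_D$ is Lipschitz for the pseudometric $|1_D(x)-1_D(y)|$, whose transport-entropy constant is the sub-Gaussian constant of $1_D$. Our condition is therefore the weakest one on $P$ under which $\mathcal T_1$ implies concentration with a constant that does not depend on the pseudometric. For one fixed metric, other mechanisms are available, such as Wasserstein contraction (Djellout, Guillin and Wu, 2004).

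**Example 16.** Both the averages and the powers in Theorem 14 are needed.

The rotation $x\mapsto x+1$ on $\mathbb Z/n\mathbb Z$, $n\ge2$, has $A_n=U$, so $\tau(P)\le n$. None of its powers is hypercontractive. Its symmetrization $(P+P^*)/2$ has relaxation time of order $n^2$, so the log-Sobolev constant does not give the right order either.

Next let $x_k=(\xi_k,\xi_{k+1})$, with $\xi_k$ iid standard Gaussian. Then $P$ maps a function of the first coordinate to the same function of the second, so it is not hyperbounded. However, $P^2=U$, and hence $\tau(P)=2$.

**Proposition 17.** *Fix $q>2$ and $M\ge1$.*

*(i) If $\Delta=\theta\ln2-\ln M>0$, some chain with $\|P\|_{2\to q}\le M$ has $\kappa(P)\ge1/(6\Delta)$.*

*(ii) If $M\ge2^\theta$ and $0<\gamma_0\le\frac12$, some chain with $\|P\|_{2\to q}\le M$ and $\gamma\ge\gamma_0$ has*

$$
\kappa(P)\ge\max\Big(\frac1{6\theta},\frac{\ln M}{2\gamma_0\theta}\Big).
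$$

Since $\ln M/\theta\ge\ln2$ in case (ii), these lower bounds match Theorem 9 with $\ell=1$ up to absolute factors. By Theorem 14, the same is true for $K(P)$.

*Proof.* Take the state space $\{0,1\}$ with $\mu(\{1\})=\delta\le\frac12$, and let $P=(1-\gamma)I+\gamma U$ with $0<\gamma<1$. Its singular value gap is $\gamma$, and $\|u\|_q\le\delta^{1/q-1/p}\|u\|_p$ for $p\le q$.

Apply (3) to $r=-s1_{\{0\}}$ and let $s\to\infty$. This gives

$$
\delta(1-\gamma)^{N-1}\le\mathbb P_\mu(x_0=\dots=x_{N-1}=1)\le\delta^{N/\kappa(P)}.
$$

Letting $N\to\infty$, we obtain

$$
\kappa(P)\ge\frac{\ln(1/\delta)}{-\ln(1-\gamma)}.\tag{12}
$$

(i) Put $\eta=\Delta/\ln2\le\theta$ and $\frac1p=\frac12-\eta$. Take $\delta=\frac12$ and $1-\gamma=(p-1)^{-1/2}$. Mean-zero functions have constant modulus, so Lemma 18 gives $\|P\|_{2\to p}\le1$. Hence $\|P\|_{2\to q}\le2^{\theta-\eta}=M$.

If $\eta\le\frac14$, then $-\ln(1-\gamma)=\operatorname{artanh}(2\eta)\le\frac83\eta$, and (12) gives $\kappa(P)\ge\frac{3(\ln2)^2}{8\Delta}\ge\frac1{6\Delta}$. If $\eta>\frac14$, then $\frac1{6\Delta}<1\le\kappa(P)$.

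(ii) We attain each term of the maximum separately. With $\delta=M^{-1/\theta}$ and $\gamma=\gamma_0$, we have $\|P\|_{2\to q}\le M$, and (12) gives $\kappa(P)\ge\ln M/(2\gamma_0\theta)$.

If $q>3$, then $\frac1{6\theta}<1$ and nothing more is needed. If $q\le3$, take $\gamma=\frac12$ and $\delta=2^{-1/(2\theta)}$. For $u\in L^2_0$,

$$
\|Pu\|_q\le2^{-1/2}\|u\|_2\le(q-1)^{-1/2}\|u\|_2 .
$$

So $\|P\|_{2\to q}\le1$ by Lemma 18, while (12) gives $\kappa(P)\ge1/(2\theta)$. ∎

## 5. Conclusion and Future Work

Up to universal factors, the time $\tau(P)$ equals both the best constant in the sub-Gaussian deviation inequality and the loss of sample size in Chernoff's bound. Ergodicity together with a hyperbounded power is exactly the condition for it to be finite.

We have not optimized the numerical constants, and the factor $2^{17}$ is probably far from best. It would also be useful to make Example 12 quantitative in the dimension, and to find a similar characterization for non-additive functions of the trajectory.

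## 6. Appendix

**From mean-zero functions to hypercontractivity.** The following lemma is standard. The idea goes back to Glimm (1968), and inequality (13) can be found in Bakry, Gentil and Ledoux (2014, Section 6.2).

**Lemma 18.** *Let $R$ be a Markov operator preserving $\mu$, and let $2\le p<\infty$. If $\|Ru\|_p\le(p-1)^{-1/2}\|u\|_2$ for all $u\in L^2_0$, then $\|R\|_{2\to p}\le1$.*

*Proof.* We first show that, for $c\in\mathbb R$ and mean-zero $v\in L^p$,

$$
\|c+v\|_p^2\le c^2+(p-1)\|v\|_p^2.\tag{13}
$$

This is clear if $c=0$. Otherwise put $w_t=c+tv$ and $\varphi(t)=\|w_t\|_p^2\ge c^2>0$. Then $\varphi$ is twice continuously differentiable and $\varphi'(0)=0$. Dropping a term with the nonpositive factor $2-p$ and using Hölder's inequality,

$$
\varphi''(t)\le2(p-1)\|w_t\|_p^{2-p}\,\mu(|w_t|^{p-2}v^2)\le2(p-1)\|v\|_p^2 .
$$

Taylor's formula gives (13). For $u\in L^2$, take $c=\mu(u)$ and $v=R(u-c)$. Then $\|Ru\|_p^2\le c^2+\|u-c\|_2^2=\|u\|_2^2$. ∎

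**Quoted results.**

**(F1)** (Glück, 2020; the self-adjoint ergodic case is due to Miclo, 2015.) Let $T$ be a positive, power-bounded operator on $L^2$ of a finite measure space. If $TL^2\subseteq L^q$ for some $q>2$, then the essential spectral radius of $T$ is less than one. In particular, $I-T$ is Fredholm.

**(F2)** (Bobkov and Götze, 1999.) A probability measure $\mu$ with finite first moment on a Polish metric space satisfies $\mathcal T_1(C)$ if $W_1(\nu,\mu)^2\le2C\,\mathrm{Ent}(\nu\|\mu)$ for all probability measures $\nu$. Here $W_1$ is the Wasserstein distance and $\mathrm{Ent}$ is relative entropy. This holds if and only if every Lipschitz $r$ is $C\|r\|_{\rm Lip}^2$-sub-Gaussian.

**(F3)** Every indicator is $\frac14$-sub-Gaussian, by Hoeffding's lemma. If $0<\delta=\mu(D)\le\frac14$, then $1_D$ is $\sigma^2$-sub-Gaussian with

$$
\sigma^2=\frac{1-2\delta}{2\ln((1-\delta)/\delta)}\le\frac1{2\ln(1/\delta)}.
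$$

This value of $\sigma^2$ is from Kearns and Saul (1998); see Berend and Kontorovich (2013) for a proof. The displayed inequality is equivalent to $-\ln(1-\delta)\le2\delta\ln(1/\delta)$, which holds because $-\ln(1-\delta)\le\frac43\delta$.

## References

- D. Bakry, I. Gentil and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer and Y. Zhou (2012). Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*.
- D. Berend and A. Kontorovich (2013). On the concentration of the missing mass. *Electron. Commun. Probab.* 18.
- S. Bobkov and F. Götze (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- S. Chatterjee (2023). Spectral gap of nonreversible Markov chains. arXiv:2310.10876.
- T. Chiyonobu and S. Kusuoka (1988). The large deviation principle for hypermixing processes. *Probab. Theory Related Fields* 78.
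- G. Cohen and M. Lin (2022). $L^2$-quasi-compact and hyperbounded Markov operators. Preprint.
- J.-D. Deuschel and D. Stroock (1989). *Large Deviations*. Academic Press.
- H. Djellout, A. Guillin and L. Wu (2004). Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.* 32.
- M. Donsker and S. R. S. Varadhan (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28.
- J. Fan, B. Jiang and Q. Sun (2021). Hoeffding's inequality for general Markov chains and its applications to statistical learning. *J. Mach. Learn. Res.* 22.
- J. Glimm (1968). Boson fields with nonlinear self-interaction in two dimensions. *Comm. Math. Phys.* 8.
- J. Glück (2020). Spectral gaps for hyperbounded operators. *Adv. Math.* 362. arXiv:1802.09422.
- L. Gross (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
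- F. Guerra, L. Rosen and B. Simon (1975). The $P(\phi)_2$ Euclidean quantum field theory as classical statistical mechanics. *Ann. of Math.* 101.
- J. Hermon and Y. Peres (2018). A characterization of $L_2$ mixing and hypercontractivity via hitting times and maximal inequalities. *Probab. Theory Related Fields* 170. arXiv:1609.07557.
- D. Huang and X. Li (2024). Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930.
- M. Kearns and L. Saul (1998). Large deviation methods for approximate probabilistic inference. *UAI*.
- S. Meyn and R. Tweedie (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.
- L. Miclo (2015). On hyperboundedness and spectrum of Markov operators. *Invent. Math.* 200.
- M. A. Naeem and M. Pajic (2022). Concentration phenomenon for random dynamical systems: an operator theoretic approach. arXiv:2212.03670.
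- D. Paulin (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20.
- J. Salez (2026). Hyper-contractivity and entropy decay in discrete time. arXiv:2602.17305.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- F.-Y. Wang (2004). Spectral gap for hyperbounded operators. *Proc. Amer. Math. Soc.* 132.
- N.-Y. Wang and L. Wu (2020). Transport-information inequalities for Markov chains. *Ann. Appl. Probab.* 30.
- R. Xu (2026). Singular-value gap of nonreversible Markov processes. arXiv:2606.01683.
- J.-X. Zhu (2026). Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444.
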